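\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hex}{\mathbb{H}}
\newcommand{\neigh}{\mathcal{N}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Accuracy of the wise consensus on large hexagonal sensor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frasca, Mason and Piccoli proposed to fuse local estimates of a Gaussian signal on a hexagonal network by a ``wise consensus'', in which neighbors are weighted by the inverse of a running variance. We ask whether the outcome is really dominated by the accurate sensors. We start the algorithm from the exact variances, and we measure its loss against the optimal weighted average in the model of independent errors. When the width of the signal is estimated on a large disc of radius $R$, with spacing $l=o(1/R)$, we prove that the loss is at least exponential in the area. We then raise the weights to a power $a$. If $l\to0$, $lR\to0$, and $R$ outgrows every power of $\log(1/l)$, the fusion concentrates near the center of the signal if and only if $a>3/2$, and the loss is bounded if and only if $a>7/4$. In the latter case the loss tends to $(2a-3)^2/(4a-7)$, so that squaring the weights makes the algorithm asymptotically optimal.
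\end{abstract}

\section{Introduction}
This paper deals with the fusion of estimates of very unequal quality. In \cite{FMP}, every inner node of a hexagonal network estimates the parameters of a Gaussian signal from four measurements. These estimates deteriorate rapidly away from the center of the signal. They are therefore fused by a nonlinear iteration, the {\em wise consensus}, whose purpose is to make the remote sensors irrelevant. The iteration is proved to converge, and its accuracy is supported by simulations with six inner nodes. Our objective is to find out which sensors it listens to when the network is large.

Three lines of work are close to ours. First, optimal weighted averages can be computed by linear consensus algorithms \cite{XBL}, and the accuracy of linear averaging on large geometric graphs is studied in \cite{GZ}. Second, agents who exchange both an opinion and a precision appear in social learning. The limit weights are computed in \cite{AS} for a rule in which precisions add up, so that the dynamics is linear in suitable variables. Further rules are simulated in \cite{MRBHR}. Third, nonlinear local averages on lattices are shown in \cite{Cha,CS} to converge, on bounded intervals of rescaled time, to the deterministic KPZ equation. The schemes considered there are monotone, or are monotone near constants and start from bounded data.

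The variance update of \cite{FMP} is neither linear nor monotone, and the consensus value depends on its whole history, including the interaction with the border. Hence these results do not apply. We are not aware of an earlier analysis of the accuracy of this algorithm.

\subsection{Problem statement}
Let $\Hex$ be the graph of the hexagonal tessellation with edge length $l\le1$. Node $i$ is located at $y_i$, and its neighbors $j\sim i$ at $y_i+\sigma_ile_k$, $k=1,2,3$. Here $\sum e_k=0$, $\sum e_ke_k^T=\frac32I$, and the signs $\sigma_i=\pm1$ of adjacent nodes are opposite. The area per node is $\omega=\frac{3\sqrt3}4l^2$. The $N\ge2$ nodes taking part in the fusion induce a connected subgraph $\G$, and $\neigh_i$ consists of $i$ and its neighbors in $\G$.

Node $i$ holds an estimate $x_i(t)$ and a variance $s_i(t)=1/w_i(t)$. Given $a\ge0$, we consider the iteration
\begin{equation}\label{eq:algo}
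w_i(t+1)=L_i(w(t)),\qquad x(t+1)=P(t)x(t),
\end{equation}
where
$$L_i(w)=\frac{\sum_{j\in\neigh_i}w_j^2}{\sum_{j\in\neigh_i}w_j},\qquad
P_{ij}(t)=\frac{w_j(t)^a}{\sum_{k\in\neigh_i}w_k(t)^a}\quad(j\in\neigh_i),$$
and $P_{ij}(t)=0$ for $j\notin\neigh_i$. The wise consensus is the case $a=1$. For $a=2$, the estimates are updated with the matrix $M(t)$ that \cite{FMP} uses for the variances.

The nonzero entries of $P(t)$ are bounded away from zero in time. Hence, as in \cite{FMP,Mor}, all $s_i(t)$ tend to a common value $s^*$, and all rows of
$$\Pi(t)=P(t-1)\cdots P(0)$$
tend to a positive probability vector $p$. The fused estimate is $\sum_jp_jx_j(0)$. If the initial errors are independent with variances $s_j(0)$, as in the fusion model of \cite{FMP}, then its variance and that of the best weighted average are
$$V_a=\sum_jp_j^2s_j(0),\qquad \widehat V=\Big(\sum_jw_j(0)\Big)^{-1}.$$
We want to determine the weights $p$ and the {\em loss} $V_a/\widehat V$.

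Our main example is the estimation of the width $C_2$ of the signal $C_1e^{-|y-m|^2/C_2}$. Choose coordinates in which $m=0$ and $C_2=2$, and let $B(\rho)$ be the closed disc of radius $\rho$ about the origin. From measurements $\mu_j$ with independent noises of equal variance, node $i$ computes $3l^2/\log(\mu_i^3/\prod_{j\sim i}\mu_j)$. To first order in the noise, and up to a factor common to all nodes, its error is
\begin{equation}\label{eq:xi}
\xi_i=\frac1{\sqrt{12}}\sum_{j\sim i}(\beta_j-\beta_i),
\end{equation}
where the $\beta_j$ are independent with variances $e^{|y_j|^2}$. We thus speak of the {\em Gaussian case} when
$$s_i(0)=\frac1{12}\Big(9e^{|y_i|^2}+\sum_{j\sim i}e^{|y_j|^2}\Big).$$
By Jensen's inequality and Hoeffding's lemma, in this case
\begin{equation}\label{eq:init}
0\le\log s_i(0)-|y_i|^2\le l^2(1+2|y_i|^2).
\end{equation}
In \cite{FMP} the nodes obtain $s(0)$ from their own estimates. We give them the exact values, which is the small-noise limit of that procedure. The optimum could then be reached by two linear consensus runs \cite{FMP,XBL}: our concern is the behavior of \eqref{eq:algo} itself.

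\subsection{Statement of contributions and outline}
In Section~\ref{sec:var} we show that variances which are nearly equal at adjacent nodes remain so forever, whatever the shape of the network. In Section~\ref{sec:loss} we deduce a lower bound on $V_1$ for such variances. In the Gaussian case, on a large disc of radius $R=o(1/l)$, it gives a loss of at least $e^{(1/6-o(1))R^2}$. In Section~\ref{sec:exp} we treat every exponent $a$ in the Gaussian case, for dense and wide networks, and we find the critical values $3/2$, $7/4$ and $2$. Section~\ref{sec:corr} accounts for the correlations between the errors \eqref{eq:xi}, and Section~\ref{sec:outro} lists some open problems.

\section{Evolution of the variances}\label{sec:var}
Let $A$ be the matrix of plain averaging, $A_{ij}=1/|\neigh_i|$ for $j\in\neigh_i$. Its stationary distribution is $\nu_i=|\neigh_i|/\sum_k|\neigh_k|$, and we write $\av f=\sum_i\nu_if_i$. Functions and inequalities act on vectors entrywise. Set
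$$h=\log w,\qquad\Psi_i(h)=\log L_i(e^h),\qquad\Lambda_i(q)=\log(Ae^{qh})_i,$$
so that $h(t+1)=\Psi(h(t))$ and $\Psi_i(h)=\Lambda_i(2)-\Lambda_i(1)$.

Let $\kappa_i$ be the variance of $h$ under the uniform law on $\neigh_i$. Suppose that $h$ oscillates by at most $2\eta\le1$ on $\neigh_i$. Since $\Lambda_i''(q)$ is the variance under the law tilted by $e^{qh}$, it lies between $e^{-2|q|\eta}\kappa_i$ and $e^{2|q|\eta}\kappa_i$. Hence, for bounded $q$,
\begin{equation}\label{eq:cum}
\begin{aligned}
\Lambda_i(q)&=q(Ah)_i+\tfrac12q^2\kappa_i(1+O(\eta)),\\
\Psi_i(h)&=(Ah)_i+\tfrac32\kappa_i(1+O(\eta)).
\end{aligned}
\end{equation}
The next result allows us to use these expansions at all times. Let $\|\nabla h\|$ be the maximum of $|h_i-h_j|$ over the edges of $\G$.

\begin{proposition}[Flatness persists]\label{prop:flat}
For every $\eta>0$ there is $\delta>0$, independent of $\G$ and $l$, such that $\|\nabla h(0)\|\le\delta$ implies $\|\nabla h(t)\|\le\eta$ for all $t$.
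\end{proposition}
\begin{proof}
We adapt the classical cutoff proof that positive superharmonic functions on a recurrent graph are constant. Assume $\eta\le1/9$. For each edge of $\Hex$ there is a finitely supported function $\zeta$, equal to $1$ at both its ends, with $\sum_{\{i,j\}}(\zeta_i-\zeta_j)^2\le\eta^2/2$, the sum being over edges. Indeed, if $d$ is the graph distance from one end, then $\zeta=(1-\log_+d/\log D)_+$ makes this sum $O(1/\log D)$. Choose $\delta\le\eta$ with $4(e^\delta-1)\sum_i\zeta_i^2\le\eta^2/2$.

For $j\in\neigh_i$ we have
\begin{equation}\label{eq:jac}
\frac{\partial\Psi_i}{\partial h_j}=\frac{2w_j^2}{\sum_{k\in\neigh_i}w_k^2}-\frac{w_j}{\sum_{k\in\neigh_i}w_k}.
\end{equation}
These numbers sum to one. They are nonnegative on the convex set $\{\|\nabla h\|\le1/3\}$, because $e^{2/3}<2$. On this set $\Psi$ is therefore nonexpansive in the maximum norm.

We prove by induction that $\|\nabla h(t)\|\le\eta$ and $\|h(t+1)-h(t)\|_\infty\le\delta$. This holds at $t=0$, since $L_i$ is a mean. If it holds at $t$, then $\|\nabla h(t+1)\|\le\eta+2\delta\le1/3$, and so $\|h(t+2)-h(t+1)\|_\infty\le\delta$. For $w=w(t+1)$, the Cauchy--Schwarz inequality now gives $Aw\le L(w)\le e^\delta w$, whence
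$$\sum_{j\in\neigh_i}(w_j/w_i-1)\le4(e^\delta-1).$$
Multiplying by $\zeta_i^2$ and summing over $i$, we get the following bound for a sum over the edges of $\G$:
$$\sum_{\{i,j\}}\Big[\Big(\zeta_i\sqrt{w_j/w_i}-\zeta_j\sqrt{w_i/w_j}\Big)^2-(\zeta_i-\zeta_j)^2\Big]\le\frac{\eta^2}2.$$
On the chosen edge, it follows that $(h_i-h_j)^2\le4\sinh^2\frac{h_i-h_j}2\le\eta^2$ at time $t+1$.
\end{proof}

We also record an exact relation between two members of the family \eqref{eq:algo}.

\begin{proposition}\label{prop:dual}
For all initial variances, the weights $p^{(1)}$ and $p^{(2)}$ corresponding to $a=1$ and $a=2$ satisfy $p^{(2)}_j=s^*w_j(0)\,p^{(1)}_j$.
\end{proposition}
\begin{proof}
With $W(t)=\operatorname{diag}w(t)$, we have $P^{(2)}(t)=W(t+1)^{-1}P^{(1)}(t)W(t)$. Hence $\Pi^{(2)}(t)=W(t)^{-1}\Pi^{(1)}(t)W(0)$, and we let $t\to\infty$.
\end{proof}

\section{Loss of the wise consensus}\label{sec:loss}
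Adding poor sensors never increases $\widehat V$. In this section we show that the wise consensus behaves very differently. Let $s_{\min}=\min_is_i(0)$, and let $\bar s=\exp\av{\log s(0)}$ be the geometric mean of the initial variances.

\begin{theorem}[Cube root bounds]\label{th:cube}
For every $\varepsilon\in(0,1/3)$ there is $\delta>0$, independent of $\G$ and $l$, such that $\|\nabla\log s(0)\|\le\delta$ implies
\begin{equation}\label{eq:cube}
V_1\ge\frac{s_{\min}}N\Big(\frac{\bar s}{s_{\min}}\Big)^{\frac13-\varepsilon}
\end{equation}
and
\begin{equation}\label{eq:sstar}
\av{w(0)^{3-\varepsilon}}^{\frac1{3-\varepsilon}}\le\frac1{s^*}\le\av{w(0)^{3+\varepsilon}}^{\frac1{3+\varepsilon}}.
\end{equation}
\end{theorem}
\begin{proof}
Let $q=\frac13+\frac\varepsilon2$. By Proposition~\ref{prop:flat} and \eqref{eq:cum}, we can choose $\delta$ so that, at all nodes and times,
$$\frac{\Lambda_i(3-\varepsilon)}{3-\varepsilon}\le\Psi_i(h)\le\frac{\Lambda_i(3+\varepsilon)}{3+\varepsilon},\qquad
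\Lambda_i(1)-(Ah)_i\le q\big(\Psi_i(h)-(Ah)_i\big).$$
The first two inequalities show that $\av{w(t)^{3-\varepsilon}}$ is nondecreasing and $\av{w(t)^{3+\varepsilon}}$ is nonincreasing. This proves \eqref{eq:sstar}.

Now run the algorithm with $a=1$ from a positive vector $x(0)$. Since $x(t+1)=A(w(t)x(t))/Aw(t)$, Jensen's inequality and the third inequality give
$$\log x(t+1)\ge A\log x(t)-q\big(h(t+1)-Ah(t)\big).$$
Thus $\av{\log x(t)+qh(t)}$ is nondecreasing. Take $x(0)=\nu/p$, whose consensus value is $1$. Comparing $t=0$ with $t=\infty$, we find
$$\av{\log(p/\nu)}\ge q\log(s^*/\bar s).$$
Finally, Jensen's inequality and $\av{\log\nu}\ge-\log N$ yield
$$V_1=\av{\nu\,(p/\nu)^2s(0)}\ge N^{-1}(s^*)^{2q}\,\bar s^{\,1-2q},$$
and $s^*\ge s_{\min}$.
\end{proof}

\begin{corollary}\label{cor:disc}
In the Gaussian case, let $\G$ contain all nodes of $B(R-1)$ and none outside $B(R)$. If $R\to\infty$ and $lR\to0$, then
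$$V_1/\widehat V\ge e^{(1/6-o(1))R^2},\qquad s^*=R^{2/3+o(1)}.$$
\end{corollary}
\begin{proof}
By \eqref{eq:init}, we have $\|\nabla\log s(0)\|\to0$, $s_{\min}\to1$ and $\log\bar s=(\frac12+o(1))R^2$. Moreover $N\asymp R^2/l^2$, $\widehat V\asymp l^2$, and $\av{w(0)^q}\asymp R^{-2}$ for each $q>0$. Apply Theorem~\ref{th:cube} with $\varepsilon$ arbitrarily small.
\end{proof}

Note that the variance $s^*$ held by the nodes gives no warning of this exponential growth.

\begin{remark}[Role of flatness]
Some hypothesis on adjacent variances is needed for \eqref{eq:cube}. Fix $\G$ and let $w(0)=(1,z,\dots,z)$ with $z\to0$, so that $\bar s\to\infty$. The map $L$ has a Lipschitz extension to nonnegative vectors, and for $z=0$ every node holds the value $1$ after $N$ steps. Hence $1/s^*=1-O(z)$. Proposition~\ref{prop:dual} gives $1/s^*=\sum_jp^{(1)}_jw_j(0)$, so that $p^{(1)}_1=1-O(z)$ and $V_1\to1$.
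\end{remark}

\section{Choice of the exponent}\label{sec:exp}
In this section we consider the Gaussian case with $a$ fixed and $l\to0$, and we put $\lambda=\log(1/l)$. We say that the networks are {\em wide} if they contain all nodes of a disc $B(r)$ with $r/\lambda^k\to\infty$ for every $k$. Nothing else is assumed about their shape. For wide networks $\widehat V\sim\omega/\pi$, while the best single node has variance $1+o(1)$. We write $p(E)$ for the total weight of the nodes in a set $E$.

\begin{theorem}[Critical exponents]\label{th:main}
Consider the Gaussian case on wide networks, as $l\to0$.
\begin{enumerate}
\item[(i)] If $a<3/2$, then for every $k$ we have $p(B(\lambda^k))\to0$, and $V_a\ge\exp(\lambda^k)$ for small $l$.
\item[(ii)] If $a=3/2$, then $p(B(K))\to0$ for every fixed $K$, and $V_a/\widehat V\to\infty$.
\item[(iii)] Let $a>3/2$ and $b=2a-3$, and assume also that $\G\subset B(R)$ with $lR\to0$. Then, for every $k$ and uniformly for $|y_j|^2\le k\lambda$,
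\begin{equation}\label{eq:weights}
p_j=(1+o(1))\,\frac{b\,\omega}\pi\,e^{-b|y_j|^2}.
\end{equation}
Moreover,
$$\frac{V_a}{\widehat V}\longrightarrow
\begin{cases}\infty&\text{if }a\le7/4,\\[1mm]
\dfrac{(2a-3)^2}{4a-7}&\text{if }a>7/4.\end{cases}$$
This limit equals $1$ if and only if $a=2$.
\end{enumerate}
\end{theorem}

\begin{remark}[Weights of the wise consensus]
On the networks of part (iii), formula \eqref{eq:weights} for $a=2$ and Proposition~\ref{prop:dual} give $p^{(1)}_j=(1+o(1))\,\omega/(\pi s^*)$ for $|y_j|^2\le k\lambda$. Thus the wise consensus gives asymptotically {\em equal} weights to all these nodes, although their variances range from $1$ to $l^{-k}$.
\end{remark}

Let us describe the plan of the proof. We first show that $w^3$ nearly solves the heat equation. The rows of $\Pi(t)$ are then the laws of a random walk, run backward in time, whose drift is proportional to position over time. Such walks have a threshold of the kind familiar from urn models \cite{Fre,MV}, which here falls at $a/3=1/2$.

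\subsection{The variance profile}
Define
$$\tau_t=1+\tfrac94l^2t,\qquad H(y,\tau)=-\frac{|y|^2}\tau-\frac13\log\tau.$$
We write $\tO(z)$ for $O(\lambda^kz)$ with some fixed $k$. A quantity is {\em negligible} if it is $O(l^k)$ for every $k$. A {\em window} is the set of pairs $(i,t)$ with $|y_i|\le\lambda^k$ and $\tau_t\le\lambda^k$, for a fixed $k\ge1$. Estimates in a window are uniform, with constants depending on $k$ and $a$. For small $l$, all nodes of a window have three neighbors in $\G$.

\begin{proposition}\label{prop:profile}
On wide networks, $h_i(t)=H(y_i,\tau_t)+\tO(l^2)$ in every window.
\end{proposition}

The proof, which has to cope with the lack of monotonicity of $L$, is given in the Appendix.

\subsection{The backward walk}
Consider stochastic matrices $Q(u)$ whose $i$-th row is supported on $\neigh_i$. Their {\em backward walk} from $(i,t)$ has $Y_t=i$, and $Y_u$ is drawn from row $Y_{u+1}$ of $Q(u)$, for $u=t-1,\dots,0$. We identify nodes with their positions. We say that $Q$ has {\em index} $c\ge0$ if, in every window,
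\begin{equation}\label{eq:index}
Q_{ij}(u)=\frac14-\frac c{2\tau_u}\,y_i\cdot(y_j-y_i)+\tO(l^2),\qquad j\in\neigh_i.
\end{equation}
The step $X$ taken from $y_i$ then satisfies
\begin{equation}\label{eq:step}
\Exp X=-\frac{3c\,l^2}{4\tau_u}\,y_i+\tO(l^3),\qquad\Exp XX^T=\frac38l^2I+\tO(l^3).
\end{equation}

\begin{lemma}\label{lem:walk}
Let a backward walk of index $c$ start from $(i,t)$ in a window. Except with negligible probability,
$$\big|\tau_u^{-c/3}Y_u-\tau_t^{-c/3}y_i\big|\le\lambda\,l\sqrt t\qquad\text{for all }0\le u\le t.$$
In particular, the walk then stays in a fixed larger window.
\end{lemma}
\begin{proof}
Stop the walk at the first violation. Since $l\sqrt t\le\sqrt{\tau_t}$, the stopped walk stays in a window. There the increments of $\tau_u^{-c/3}Y_u$ have norm at most $2l$, and by \eqref{eq:step} their conditional means are $\tO(l^3)$. The accumulated drift is $\tO(l^3t)=o(l\sqrt t)$. The maximal Azuma inequality, applied to each coordinate, bounds the probability of a violation by $4e^{-\lambda^2/C}$.
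\end{proof}

By Proposition~\ref{prop:profile}, the matrices $P(u)$ have index $a$. For their backward walk from $(i,t)$, the probability that $Y_0=j$ is $\Pi_{ij}(t)$. Put
$$\theta=\frac a3,\qquad v(\tau)=\frac16\int_1^\tau z^{-2\theta}\,dz,\qquad\varphi_v(y)=\frac1{2\pi v}e^{-|y|^2/(2v)}.$$

\begin{proposition}[Weights at finite time]\label{prop:kernel}
On wide networks, for $(i,t)$ and $(j,0)$ in a window and $\tau_t\ge2$,
$$\Pi_{ij}(t)=(1+o(1))\,\omega\,\varphi_{v(\tau_t)}\big(\tau_t^{-\theta}y_i-y_j\big)+\text{\rm negligible}.$$
\end{proposition}
\begin{proof}
Let $n=\lceil l^{-7/4}\rceil$ and $v_0=\frac38l^2n\asymp l^{1/4}$. We treat the last $n$ steps of the walk separately.

{\em The last $n$ steps.} Let $\bar A$ be the plain averaging matrix of the whole graph $\Hex$. It defines a symmetric aperiodic walk on a crystal lattice. The local central limit theorem for such walks \cite{KS} states that, as $n\to\infty$,
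$$\sup_{i,j}\ n\,\big|\bar A^n_{ij}-\omega\varphi_{v_0}(y_i-y_j)\big|\longrightarrow0.$$
In particular $\bar A^n_{ij}\le C/n$. Splitting the walk into two halves, one of which covers half the distance, and using symmetry and Azuma's inequality, we also get $\bar A^n_{ij}\le Cn^{-1}e^{-|y_i-y_j|^2/(Cv_0)}$. Taking the geometric mean of the two resulting error bounds, we obtain, with an absolute constant $C_0\ge1$,
\begin{equation}\label{eq:lclt}
\big|\bar A^n_{ij}-\omega\varphi_{v_0}(y_i-y_j)\big|\le o(1)\,\omega\varphi_{C_0v_0}(y_i-y_j).
\end{equation}

Let $(i,n)$ lie in a window. By Lemma~\ref{lem:walk}, the walks of $P$ and of $\bar A$ from $(i,n)$ stay within $l^{1/10}$ of $y_i$, except with negligible probability. By Proposition~\ref{prop:profile}, the local variances $\kappa$ are $\tO(l^2)$ in a window. Hence \eqref{eq:cum} gives, for $k'\in\neigh_k$,
$$4P_{kk'}(u)=\exp\big(ah_{k'}(u)-ah_k(u+1)+\tO(l^2)\big).$$
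On a path which stays within $l^{1/10}$ of $y_i$, the likelihood ratio of the two walks therefore telescopes to
$$\exp\big(ah_{Y_0}(0)-ah_i(n)+\tO(nl^2)\big)=1+o(1).$$
We conclude that
\begin{equation}\label{eq:short}
\Pi_{ij}(n)=(1+o(1))\bar A^n_{ij}+\text{negligible}.
\end{equation}

{\em The other steps.} For $v_1\in\{v_0,C_0v_0\}$ and $\tau\ge\tau_n$, define
$$f(y,\tau)=\varphi_{\tilde v(\tau)}\big((\tau_n/\tau)^\theta y-y_j\big),\qquad
\tilde v(\tau)=v_1+\frac16\int_{\tau_n}^\tau(\tau_n/z)^{2\theta}dz.$$
This function solves $\partial_\tau f=\frac1{12}\Delta f-\frac\theta\tau\,y\cdot\nabla f$. In a window, its space derivatives of order at most three are $\tO(v_0^{-3})f$, and $\partial_\tau^2f=\tO(v_0^{-4})f$. Moreover, $f$ changes by a factor $1+o(1)$ in one step. Taylor's formula and \eqref{eq:step} give
$$\sum_{k'}P_{kk'}(u)f(y_{k'},\tau_u)=\big(1+\tO(l^{9/4})\big)f(y_k,\tau_{u+1}).$$
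We iterate this relation over the $\tO(l^{-2})$ steps from $t$ to $n$, stopping the walk if it leaves the window of Lemma~\ref{lem:walk}. Since $f\le1/v_0$, that event contributes a negligible amount. Thus
$$\Exp\,\varphi_{v_1}(Y_n-y_j)=(1+o(1))f(y_i,\tau_t)+\text{negligible}.$$
We have $\tau_n=1+O(l^{1/4})$, $\tilde v(\tau_t)=v(\tau_t)+\tO(l^{1/4})$ and $v(\tau_t)\ge v(2)>0$. Hence, for both values of $v_1$,
$$f(y_i,\tau_t)=(1+o(1))\varphi_{v(\tau_t)}(\tau_t^{-\theta}y_i-y_j).$$
It remains to insert \eqref{eq:short} and \eqref{eq:lclt} into $\Pi_{ij}(t)=\Exp\,\Pi_{Y_nj}(n)$.
\end{proof}

\begin{remark}[Iterating too long]
For $a=1$ we have $v(\tau)=(\tau^{1/3}-1)/2$. Consider the node nearest to the center. At $\tau=8$ its weights are asymptotically the optimal ones on every bounded set. At any fixed $\tau\ge27$ its loss tends to infinity, because $\int\varphi_v^2e^{|y|^2}dy=\infty$ for $v\ge1$.
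\end{remark}

\subsection{Proof of Theorem~\ref{th:main}}
Let $p(t)$ be the weight vector of the algorithm restarted at time $t$, so that
\begin{equation}\label{eq:restart}
p_j=\sum_ip_i(t)\,\Pi_{ij}(t).
\end{equation}
We let $t$ be the last time with $\tau_t\le\lambda^{k'}$, for a large fixed $k'$, and we put $T=\tau_t$.

\medskip\noindent{\em Parts (i) and (ii).} Let $1\le K\le\lambda^k$ and $\rho=T^\theta(K+\lambda\sqrt T)+2$. If $|y_i|\le\rho$, Proposition~\ref{prop:kernel} shows that row $i$ of $\Pi(t)$ gives $B(K)$ a mass of at most $CK^2/v(T)+o(1)$. If $|y_i|>\rho$, the walk can reach $B(K)$ only by visiting a node with $\rho-1\le|y|\le\rho$. By Lemma~\ref{lem:walk}, from such a node it ends in $B(K)$ with negligible probability. Hence \eqref{eq:restart} gives
$$p(B(K))\le CK^2/v(T)+o(1).$$
If $a<3/2$, then $v(T)\asymp T^{1-2\theta}$, and the bound tends to zero for $K=\lambda^k$ when $k'$ is large. If $a=3/2$, then $v(T)=\frac16\log T$, and the bound tends to zero for fixed $K$. Next, by the Cauchy--Schwarz inequality and \eqref{eq:init},
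$$V_a\ge\big(1-p(B(K))\big)^2\Big/\sum_{|y_j|>K}e^{-|y_j|^2}.$$
In case (i) the sum is $O(l^{-2}e^{-K^2/2})$, and $k$ is arbitrary. In case (ii) we get $\liminf V_a/\widehat V\ge e^{K^2}$ for every $K$.

\medskip\noindent{\em Part (iii).} Fix $\gamma\in(0,b)$. Since $lR\to0$, we have $\|\nabla h(0)\|\to0$ by \eqref{eq:init}. By Proposition~\ref{prop:flat}, the expansions \eqref{eq:cum} hold at all nodes and times with $\eta=o(1)$. Therefore
\begin{align*}
\log\frac{(P(u)s(u)^\gamma)_i}{s_i(u+1)^\gamma}&=\Lambda_i(a-\gamma)-\Lambda_i(a)+\gamma\Psi_i(h(u))\\
&=\tfrac12\kappa_i\big(\gamma(\gamma-b)+o(1)\big)\le0.
\end{align*}
Iterating, we obtain
\begin{equation}\label{eq:moment}
\sum_ip_i(u)s_i(u)^\gamma\le(s^*)^\gamma\qquad\text{for all }u\ge0.
\end{equation}
Since $\av{w(u)}$ is nondecreasing and $\nu_i\ge1/(2N)$, we also have $s^*\le2Ns_{\min}=O(l^{-4})$.

Now put $\rho=\lambda\sqrt T$. We claim that $h_i(u)\le1-\lambda^2$ whenever $|y_i|\ge\rho$ and $u\le t$. This holds for $u=0$ by \eqref{eq:init}, and for $\rho\le|y_i|\le\rho+1$ by Proposition~\ref{prop:profile}. It extends to the remaining nodes by induction on $u$, because $L_i$ is a mean. By \eqref{eq:moment}, the mass of $p(t)$ outside $B(\rho)$ is then negligible.

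Since $\theta>1/2$, we can choose $k'$ so that $T^{\theta-1/2}\ge\lambda^3$. Then $|T^{-\theta}y_i|\le\lambda^{-2}$ on $B(\rho)$, and $v(T)=\frac1{2b}+O(\lambda^{-6})$. Proposition~\ref{prop:kernel} and \eqref{eq:restart} give \eqref{eq:weights} up to a negligible term. For $|y_j|^2\le k\lambda$ this term is absorbed by the main one, which is at least a fixed power of $l$.

If $b\le1/2$, then \eqref{eq:weights} gives, for every $K$,
$$\liminf V_a/\widehat V\ge\frac{b^2}\pi\int_{B(K)}e^{-(2b-1)|y|^2}dy,$$
and the right-hand side is unbounded in $K$. If $b>1/2$, take $\gamma\in(1/2,b)$. By \eqref{eq:init} and \eqref{eq:moment} with $u=0$,
$$\sum_{|y_j|^2>k\lambda}p_j^2s_j(0)\le l^{k(2\gamma-1)}\Big(\sum_jp_js_j(0)^\gamma\Big)^2=O\big(l^{k(2\gamma-1)-8\gamma}\big),$$
which is $o(l^2)$ for large $k$. By \eqref{eq:weights}, the other nodes contribute
$$(1+o(1))\,\frac{b^2\omega}{\pi^2}\int_{\mathbb R^2}e^{-(2b-1)|y|^2}dy=(1+o(1))\,\frac{b^2}{2b-1}\,\widehat V.$$
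Since $2b-1=4a-7$, the proof is complete.\qed

\section{Correlated errors}\label{sec:corr}
Nearby nodes share measurements, so the errors \eqref{eq:xi} are not really independent. Since they are second differences, one may hope that the errors of remote nodes cancel. We show that this does not rescue the wise consensus. Let $\widetilde V_a$ be the variance of $\sum_jp_j\xi_j$.

\begin{proposition}\label{prop:corr}
There is an absolute constant $c>0$ such that, in the Gaussian case, for every $\G$, $a$ and $\rho\ge0$,
$$\frac{c\,l^6e^{\rho^2}}{1+\rho^2}\;p(\{|y|\ge\rho\})^2\le\widetilde V_a\le4V_a.$$
\end{proposition}
\begin{proof}
Let $(\Lap f)_i=\sum_{j\sim i}(f_j-f_i)$ on $\Hex$, and extend $p$ by zero. Then $\widetilde V_a=\frac1{12}\sum_j(\Lap p)_j^2e^{|y_j|^2}$. The upper bound follows from $(\Lap p)_j^2\le4(9p_j^2+\sum_{i\sim j}p_i^2)$.

For the lower bound, take $f=(|y|^2-\rho^2)_+$. Then $\Lap f\ge0$ by convexity, and $(\Lap f)_i\ge3l^2$ if $|y_i|\ge\rho$. Hence
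$$3l^2\,p(\{|y|\ge\rho\})\le\sum_jf_j(\Lap p)_j\le(12\widetilde V_a)^{1/2}\Big(e^{-\rho^2}\sum_jf_j^2e^{-f_j}\Big)^{1/2}.$$
For $k\ge1$ there are $O(l^{-2}(\rho^2+k))$ nodes with $f_j\le k$, so the last sum is $O(l^{-2}(1+\rho^2))$.
\end{proof}

Three consequences follow.
\begin{enumerate}
\item Part (i) of Theorem~\ref{th:main} also holds for $\widetilde V_a$. On dense and wide networks, the wise consensus is thus far worse than the estimate of the central node alone.
\item In Corollary~\ref{cor:disc}, choose $j$ with $p_j^2s_j(0)\ge V_1/N$ and take $\rho=|y_j|$. This gives $\widetilde V_1\ge l^{10}e^{(1/6-o(1))R^2}$.
\item In part (iii) of Theorem~\ref{th:main}, we have $\widetilde V_a=O(l^2)$ for every $a>7/4$.
\end{enumerate}

\section{Conclusion and open problems}\label{sec:outro}
We have shown that weighting by the inverse of the running variance does not protect a dense and wide network from its remote sensors, when the width of a Gaussian signal is estimated. If in addition $lR\to0$, there is a remedy which needs no further communication: the estimates should be updated with the same matrix as the variances. Several questions remain open.
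\begin{enumerate}
\item Our Gaussian results require $l\to0$. Does $V_1$ diverge when the spacing is fixed and only the radius grows?
\item The estimates of the center and of the amplitude have variances with additional polynomial factors, and are not covered by Theorem~\ref{th:main}. Neither are variances computed from noisy estimates.
\item The optimality of $a=2$ is proved for independent errors. For the correlated errors \eqref{eq:xi} we only have $\widetilde V_2=O(l^2)$, which ignores cancellations. Does this choice attain the Cram\'er--Rao bound of the raw measurements?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AS} J.~Anunrojwong and N.~Sothanaphan. Naive Bayesian learning in social networks. In {\em ACM Conference on Economics and Computation}, 2018. arXiv:1805.05878.
\bibitem{Cha} S.~Chatterjee. Universality of deterministic KPZ. arXiv:2102.13131, 2021.
\bibitem{CS} S.~Chatterjee and P.~E. Souganidis. Convergence of deterministic growth models. arXiv:2108.00538, 2021.
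\bibitem{FMP} P.~Frasca, P.~Mason, and B.~Piccoli. Detection of Gaussian signals via hexagonal sensor networks. arXiv:0902.2446, 2009.
\bibitem{Fre} D.~A. Freedman. Bernard Friedman's urn. {\em Ann. Math. Statist.}, 36, 1965.
\bibitem{GZ} F.~Garin and S.~Zampieri. Mean square performance of consensus-based distributed estimation over regular geometric graphs. {\em SIAM J. Control Optim.}, 50, 2012.
\bibitem{KS} M.~Kotani and T.~Sunada. Albanese maps and off diagonal long time asymptotics for the heat kernel. {\em Comm. Math. Phys.}, 209, 2000.
\bibitem{MRBHR} V.~Mengers, M.~Raoufi, O.~Brock, H.~Hamann, and P.~Romanczuk. Leveraging uncertainty in collective opinion dynamics with heterogeneity. arXiv:2402.03354, 2024.
\bibitem{MV} M.~Menshikov and S.~Volkov. Urn-related random walk with drift $\rho x^\alpha/t^\beta$. {\em Electron. J. Probab.}, 13, 2008.
\bibitem{Mor} L.~Moreau. Stability of multiagent systems with time-dependent communication links. {\em IEEE Trans. Automat. Control}, 50, 2005.
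\bibitem{XBL} L.~Xiao, S.~Boyd, and S.~Lall. A scheme for robust distributed sensor fusion based on average consensus. In {\em Information Processing in Sensor Networks}, 2005.
\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:profile}}
We compare $h$ with approximate solutions built from the heat equation, by the Cole--Hopf transformation as in \cite{Cha}. The lower bound comes from the convexity of $L$, and it then supplies the monotonicity needed for the upper bound. We use Lemma~\ref{lem:walk}, whose proof relies only on \eqref{eq:index}.

\medskip\noindent{\em Approximate solutions.} Let $Z(y,\tau)>0$ be smooth and let $G=\frac13\log Z$. Suppose that the derivatives of $G$ of orders one to four are $\tO(1)$ in the region considered. For $|z|\le l$, apply $\Psi_i$ to the four values $G(y)$ and $G(y+ze_k)$. By Taylor's formula, the result is
$$G+\tfrac3{16}z^2\big(\Delta G+3|\nabla G|^2\big)+z^3J+\tO(z^4).$$
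The second-order coefficient is read from \eqref{eq:cum}. The coefficient $J$ is a fixed polynomial, without constant term, in the space derivatives of $G$ of orders one to three. At node $i$ we have $z=\sigma_il$, so the cubic term alternates in sign. To absorb it, set
$$g^Z_i(t)=G(y_i,\tau_t)+\tfrac23\sigma_il^3J(y_i,\tau_t).$$
The partial derivatives of $\Psi_i$ are $\frac14+\tO(l)$, and the three neighbors have sign $-\sigma_i$. The correction therefore changes $\Psi_i$ by $-\frac13\sigma_il^3J+\tO(l^4)$. At nodes with three neighbors we obtain
\begin{equation}\label{eq:consist}
\Psi_i(g^Z(t))-g^Z_i(t+1)=\frac{3l^2}4\,\frac{\frac1{12}\Delta Z-\partial_\tau Z}Z+\tO(l^4).
\end{equation}
The function $U=e^{3H}=\tau^{-1}e^{-3|y|^2/\tau}$ solves $\partial_\tau U=\frac1{12}\Delta U$.

\medskip\noindent{\em Lower bound.} Let $\phi(u)=\exp g^U(u)$, and let $Q(u)$ be the Jacobian \eqref{eq:jac} at $g^U(u)$. In every window its rows are probability vectors satisfying \eqref{eq:index} with $c=3$. We replace any row having a negative entry by the corresponding row of $A$.

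The function $L_i$ is convex and homogeneous of degree one, so $L_i(w)\ge\nabla L_i(\phi)\cdot w$. Together with \eqref{eq:consist}, this shows that $\psi=w/\phi$ satisfies
$$\psi_i(u+1)\ge\big(1-\tO(l^4)\big)\sum_jQ_{ij}(u)\psi_j(u)$$
in every window. Moreover $\psi\ge0$ everywhere, and $\psi(0)\ge1-\tO(l^2)$ in every window by \eqref{eq:init}. We iterate along the backward walk of $Q$, discarding the paths which leave the window of Lemma~\ref{lem:walk}. This gives $\psi_i(t)\ge1-\tO(l^2)$, that is,
\begin{equation}\label{eq:lower}
h_i(t)\ge H(y_i,\tau_t)-\tO(l^2)\qquad\text{in every window.}
\end{equation}

\medskip\noindent{\em Upper bound.} Fix the window of size $K=\lambda^k$, and let $\alpha=e^{-4K^2}$. Take a smooth function $\chi$ with $\chi(z)\ge z$ everywhere, $\chi=2$ on $[0,1]$, and $\chi(z)=z$ on $[3,\infty)$. For $1\le\tau\le K$, put
$$Z=\alpha\,\chi(U/\alpha)+\alpha DK^2\tau,$$
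where $D$ is a constant. Where $U\ge\alpha$ we have $3|y|^2\le4K^2\tau$, and so $|\nabla U|^2\le48K^2U^2$. Hence, for $D$ large,
$$\partial_\tau Z-\tfrac1{12}\Delta Z=\alpha DK^2-\frac{\chi''(U/\alpha)|\nabla U|^2}{12\alpha}\ge0.$$
Where $U\ge\alpha$, all derivatives of $U$ are $\tO(U)$. Where $U<\alpha$, we have $Z=\alpha(2+DK^2\tau)$. The derivatives of $\log Z$ are therefore $\tO(1)$ on the whole plane.

It follows that $\Psi(g^Z(t))\le g^Z(t+1)+\tO(l^4)$ on all of $\G$, as long as $\tau_{t+1}\le K$. At nodes with three neighbors this comes from \eqref{eq:consist}. Around the other nodes, which lie outside $B(r-1)$, the function $g^Z$ is constant in space and increasing in time. Thus, for a suitable $\delta=\tO(l^2)$, the function $g(t)=g^Z(t)+\delta(1+l^2t)$ satisfies
$$\Psi(g(t))\le g(t+1),\qquad h(0)\le g(0),$$
where the second inequality uses \eqref{eq:init} and $Z\ge U$.

We prove $h(t)\le g(t)$ by induction. Write $w=w(t)$ and $\phi=e^{g(t)}$, and assume $w\le\phi$. It suffices to show that $L_i(w)\le L_i(\phi)$ for every $i$. There are two cases.
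\begin{enumerate}
\item If $U(y_j,\tau_t)<\alpha$ for all $j\in\neigh_i$, then $\phi$ is constant on $\neigh_i$, and the claim holds because $L_i$ is a mean.
\item Otherwise $\neigh_i$ lies in a fixed larger window, and $U\ge\alpha/2$ on $\neigh_i$, so that $Z=\tO(U)$ there. By \eqref{eq:lower}, we get $\phi_j=\tO(w_j)$ for $j\in\neigh_i$. Hence $|\phi_j-L_i(\phi)|=\tO(l)\phi_j\le w_j$ for small $l$. The claim now follows from the identity
$$\big(L_i(w)-L_i(\phi)\big)\sum_{j\in\neigh_i}w_j=\sum_{j\in\neigh_i}(w_j-\phi_j)\big(w_j+\phi_j-L_i(\phi)\big),$$
in which every term on the right is nonpositive.
\end{enumerate}
Finally, in the given window $U\ge e^{-3K^2}/K$, so $Z/U-1$ is negligible. Therefore $h_i(t)\le g_i(t)=H(y_i,\tau_t)+\tO(l^2)$, which together with \eqref{eq:lower} proves the proposition.\qed

\end{document}
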